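# Acceleration by over-relaxation alone for sectorial monotone inclusions, penalty schemes and cyclic projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward penalty method of Artsawang and Ungchittrakool ends each step with an extrapolation that uses no earlier iterate. We prove that this extrapolation can raise the order of convergence for problems that have no objective function. The extrapolation parameters are allowed to be unbounded, and the operators must be sectorial, a condition implied by angle-boundedness. For a nonlinear $s$-sectorial nonexpansive map with a fixed point in a Hilbert space, the plain iteration has residual $O(s/N)$ after $N$ steps. Parameters chosen in advance from $s$ and $N$ improve this to $O(sN^{-1-c/s})$, where $c>0$ is a very small absolute constant. A gain of order $1/s$ in the exponent is the most that a method with predetermined coefficients can obtain, even with memory. The results cover products of $m$ projections onto closed convex sets, with $s=3m$. For the penalty method with sectorial operators, under solvability, qualification and summability conditions, the iterates at the ends of suitable epochs converge weakly to a solution, with residual rates and without averaging or strong monotonicity.

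*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K15, 90C25.

*Key words and phrases.* forward-backward penalty method, over-relaxation, angle-bounded operator, cyclic projections.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\rightrightarrows\mathcal H$ is maximally monotone, $B:\mathcal H\to\mathcal H$ is $\omega$-cocoercive, and $\mathcal C=\mathbf{zer}(B)$.

**Problem (monotone inclusion).** Find $x\in\mathcal H$ with
$$0\in A(x)+N_{\mathcal C}(x).\tag{1.1}$$

For $A=\partial f$ and $B=\nabla g$, this is the optimality condition for minimizing $f$ over $\arg\min g$. The penalty schemes of [3, 10] replace the projection onto $\mathcal C$ by a forward step on $B$. Artsawang and Ungchittrakool [2] added an extrapolation:
$$(\mathbf{NFBP})\qquad y_n=J_{\lambda_nA}(x_n-\lambda_n\beta_nB(x_n)),\qquad x_{n+1}=y_n+\alpha_n(y_n-x_n).\tag{1.2}$$
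Under hypotheses that include $\alpha_n\to0$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$, they obtained weak convergence of weighted averages, and norm convergence for strongly monotone $A$. Their experiments suggest that the extrapolation speeds up the method. We ask whether it can improve the order of convergence.

With $\lambda_n$ and $\beta_n$ frozen, (1.2) becomes
$$x_{n+1}=x_n-(1+\alpha_n)(x_n-Tx_n)\tag{1.3}$$
for the forward-backward map $T$. Three groups of earlier results bear on the question.

*General nonexpansive maps.* The residual $\|x_N-Tx_N\|$ of an averaged iteration is $O(N^{-1/2})$ [14], and no predetermined $\alpha_n$ improve this order (see Proposition 6.2). Anchoring or momentum gives $O(1/N)$ [11, 19], which is optimal for this class [20]. Penalty methods with momentum or Tikhonov terms are studied in [9, 21].

*Convex minimization.* Altschuler and Parrilo [1] showed that long steps accelerate gradient descent to $O(N^{-\log_2(1+\sqrt2)})$. This is optimal for predetermined steps [18]. It extends to the relaxed proximal point method [24] and the proximal gradient method [8]; see also [17]. These proofs combine inequalities between values of an objective function. Problem (1.1) usually has no such function. Neither does the method of cyclic projections onto three or more sets, whose cycles admit no variational characterization [5].

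*Linear maps.* A contraction with numerical range in a Stolz domain, such as a product of orthogonal projections, satisfies the Ritt estimate $\|T^N-T^{N+1}\|=O(1/N)$ [4, 15]. These proofs use spectral theory.

We replace both the objective function and the spectrum by one three-point inequality, which defines the *$s$-sectorial maps* (Definition 2.1). This class is closed under composition. It contains all proximal maps and the forward-backward maps of angle-bounded operators with step in $(0,2\omega)$. For an $s$-sectorial map with a fixed point, we prove the following.

1. The plain iteration has residual $O(s/N)$ (Theorem 4.1).
2. This estimate improves itself. With $\kappa=10^{-7}/s$, the first $D$ plain steps are reproduced to relative accuracy $\varepsilon$ by at most $2\varepsilon^{-1}D^{1-\kappa}$ steps of (1.3). The residual at a prescribed horizon $N$ becomes $O(sN^{-1-\kappa})$ (Theorems 4.2 and 4.3).
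3. For $s\ge9$, no method with predetermined coefficients has a worst-case exponent above $1+8/s$ on this class (Proposition 6.1).

The optimal exponent is therefore $1+\Theta(1/s)$ as $s\to\infty$, and a gain of this order needs no memory. Theorem 4.4 treats (1.2) with varying penalties. We know of no earlier dimension-free bound $O(N^{-p})$ with $p>1$ for a product of three or more nonlinear projections, nor of a bound $O(1/N)$ for its plain iterates.

The inequality in Theorem 4.1 is modelled on Brezis' regularizing estimate for subgradient flows [12]. The idea of placing long steps recursively between stabilizing blocks comes from [1, 17], and it has a counterpart in telescopic projective integration [16]. Our constants are far from practical. For minimizing a sum of two convex functions, the methods of [8, 9] have much larger exponents.

## 2. Notations and preliminaries

We follow [7] for standard notions, and write $J_A=(I+A)^{-1}$, $\mathbb N=\{1,2,\dots\}$ and $a_+=\max\{a,0\}$. Let $F_B(u,q)=\sup_x\{\langle x,q\rangle+\langle u-x,Bx\rangle\}$ be the Fitzpatrick function of $B$, and let $\sigma_{\mathcal C}$ be the support function of $\mathcal C$. Put $\Psi(q)=\sup_{u\in\mathcal C}F_B(u,q)-\sigma_{\mathcal C}(q)$. Then
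$$\langle q-Bx,x-u\rangle\le\Psi(q)\qquad\text{for }x\in\mathcal H,\ u\in\mathcal C,\ q\in N_{\mathcal C}(u).\tag{2.4}$$

For a nonexpansive map $T:\mathcal H\to\mathcal H$, put $G=I-T$, $e(x)=\|Gx\|^2$ and
$$\Delta(x,y)=\|x-y\|^2-\|Tx-Ty\|^2=2\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2\ge0.\tag{2.5}$$
The operator $G$ is maximally monotone and $2$-Lipschitz. Since $\Delta(x,Tx)=e(x)-e(Tx)$, the function $e$ is nonincreasing along orbits of $T$. For $h>0$, put
$$\Gamma_h(x)=e(x)-e(J_{hG}x).$$

**Definition 2.1.** Let $\nu,s\ge1$ and $R\in\mathbb N$.

(i) A monotone operator is *$\nu$-sectorial* if any three points $(x,a),(y,b),(z,c)$ of its graph satisfy
$$|\langle a-b,y-z\rangle|\le\nu\big(\langle a-b,x-y\rangle+\langle b-c,y-z\rangle+\langle c-a,z-x\rangle\big).\tag{2.6}$$

(ii) A nonexpansive map $T$ is an *$s$-sectorial map* if, for all $x,y,z$,
$$|\langle Gx-Gy,y-z\rangle|\le s\big(\Delta(x,y)+\Delta(y,z)+\Delta(z,x)\big).\tag{2.7}$$

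(iii) A nonexpansive map $T$ is *$R$-regularizing* if, for all $x,z$ and all $n\in\mathbb N$,
$$e(T^nx)\le e(z)+R^2\|x-z\|^2/n^2.\tag{2.8}$$

Taking $z=x$ in (2.7) and using (2.5), we get
$$\langle Gx-Gy,x-y\rangle\le2s\Delta(x,y),\qquad\|Gx-Gy\|^2\le4s\Delta(x,y).\tag{2.9}$$
In particular, sectorial maps are averaged.

A *schedule* is a finite list $W=(h_1,\dots,h_N)$ of positive integers. Its *length* is $|W|=N$ and its *duration* is $h_1+\dots+h_N$. To *run* $W$ from $x_1$ is to set $x_{n+1}=x_n-h_nGx_n$, which is (1.3) with $\alpha_n=h_n-1\ge0$. The *elapsed time* at $x_n$ is $t_n=h_1+\dots+h_{n-1}$.

## 3. Technical lemmas

The following hypotheses are needed only for the penalty method. They involve step sizes $\ell_k>0$ and durations $D_k\in\mathbb N$.

**Assumption 3.1.**

(I) $A$ and $B$ are $\nu$-sectorial.

(II) $\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$ and $\mathcal S:=\mathbf{zer}(A+N_{\mathcal C})\ne\emptyset$.

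(III) $\ell_kD_k\to\infty$, $\sum_kD_k\ell_k^2<\infty$, and $\sum_kD_k\Psi(\ell_kp)<\infty$ for every $p\in\mathbf{Ran}(N_{\mathcal C})$.

**Remark 3.1.** (i) A monotone operator is *angle-bounded* with constant $\nu\ge1$ [6, 13] if $\langle a-b,y-z\rangle\le\nu\langle a-c,x-z\rangle$ on its graph. This implies (2.6), because
$$\langle a-b,y-z\rangle+\langle c-b,y-x\rangle=\langle a-c,x-z\rangle-\langle a-b,x-y\rangle-\langle b-c,y-z\rangle.$$
Angle-boundedness with $\nu=1$ is $3$-cyclic monotonicity, so convex subdifferentials are $1$-sectorial. Lipschitz strongly monotone operators are sectorial by the Cauchy–Schwarz inequality. Property (2.6) passes to sums, to positive multiples, and from $M$ to $K^*MK$ for bounded linear $K$.

(ii) The two series in (III) correspond to those of [2, 10], with the $n$-th term weighted by $1+\alpha_n$. Section 5 gives an example.

**Lemma 3.1.** *Let $A$ and $B$ be $\nu$-sectorial, $\lambda>0$ and $0<\gamma<2\omega$.*

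(i) *$J_{\lambda A}$ is a $\nu$-sectorial map, and $I-\gamma B$ is a $\frac{2\nu\omega}{2\omega-\gamma}$-sectorial map.*

(ii) *If $T_k$ is an $s_k$-sectorial map for $1\le k\le m$, then $T_m\cdots T_1$ is a $3(s_1+\dots+s_m)$-sectorial map.*

*Hence $J_{\lambda A}(I-\gamma B)$ is an $s$-sectorial map with $s=\lceil12\nu\omega/(2\omega-\gamma)\rceil$, for every $\lambda>0$.*

*Proof.* (i) Let $T=J_{\lambda A}$. The points $(Tx,Gx)$ lie in the graph of $\lambda A$, and
$$\Delta(x,y)=2\langle Gx-Gy,Tx-Ty\rangle+\|Gx-Gy\|^2.$$
Write $\langle Gx-Gy,y-z\rangle=\langle Gx-Gy,Ty-Tz\rangle+\langle Gx-Gy,Gy-Gz\rangle$. Applying (2.6) to the first term and Young's inequality to the second gives (2.7).

For $T=I-\gamma B$, cocoercivity gives $\Delta(x,y)\ge(2-\gamma/\omega)\langle Gx-Gy,x-y\rangle$, and (2.6) applies to $G=\gamma B$.

(ii) Let $S=\sum_ks_k$, $x^0=x$ and $x^k=T_kx^{k-1}$, and define $y^k,z^k$ likewise. With $G_k,\Delta_k$ associated with $T_k$, we have $\Delta(x,y)=\sum_k\Delta_k(x^{k-1},y^{k-1})$. Put $u_k=G_kx^{k-1}-G_ky^{k-1}$ and $v_k=G_ky^{k-1}-G_kz^{k-1}$. Then
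$$\langle Gx-Gy,y-z\rangle=\sum_k\langle u_k,y^{k-1}-z^{k-1}\rangle+\sum_{l<k}\langle u_k,v_l\rangle.$$
The first sum has modulus at most $S(\Delta(x,y)+\Delta(y,z)+\Delta(z,x))$. By (2.9) and Cauchy–Schwarz, $\sum\|u_k\|\le2\sqrt{S\Delta(x,y)}$ and $\sum\|v_k\|\le2\sqrt{S\Delta(y,z)}$. So the second sum has modulus at most $2S(\Delta(x,y)+\Delta(y,z))$. □

**Lemma 3.2.** *Let $T$ be nonexpansive, $h\in\mathbb N$ and $x,z\in\mathcal H$. Then $\Gamma_h(x)\ge0$, and*

(i) $e(J_{hG}x)\le e(z)+\|x-z\|^2/h^2$;

(ii) $\|x-hGx-J_{hG}x\|^2\le h^2\Gamma_h(x)$;

(iii) $\|T^hx-J_{hG}x\|^2\le h^2\Gamma_h(x)$.

*Proof.* Let $y=J_{hG}x=x-hGy$ and $v=Gy-Gz$. Monotonicity gives $h\langle v,Gy\rangle\le\langle v,x-z\rangle$, that is,
$$e(y)-e(z)+\|v\|^2\le\tfrac2h\langle v,x-z\rangle.$$
This implies (i). For $z=x$ it gives $\|Gy-Gx\|^2\le\Gamma_h(x)$, which is (ii).

For (iii), put $p_i=T^ix-y-(h-i)Gy$ and $v_i=GT^ix-Gy$. Then $p_0=0$ and $p_{i+1}=p_i-v_i$. Also $2\langle v_i,Gy\rangle\le e(T^ix)-e(y)\le\Gamma_h(x)$. Hence, for $0\le i<h$,
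$$\|p_{i+1}\|^2-\|p_i\|^2=-\Delta(T^ix,y)+2(h-i)\langle v_i,Gy\rangle\le h\Gamma_h(x).$$
Summing over $i$ proves (iii). □

The next lemma says that an orbit of a sectorial map which loses little speed must be almost straight on some long stretch.

**Lemma 3.3.** *Let $T$ be an $s$-sectorial map with $s\in\mathbb N$, and let $u_i=T^iu_0$. Let $h_*\ge1$ be a power of two, $n=400sh_*$ and $\delta=e(u_0)-e(u_n)$. Then some $i$ with $0\le i\le n-h_*$ satisfies*
$$\|u_{i+h_*}+h_*Gu_{i+h_*}-u_i\|^2\le h_*^2\delta/14.$$

*Proof.* Write $g_i=Gu_i=u_i-u_{i+1}$ and $e_i=\|g_i\|^2$. For $i<j$ define
$$d(i,j)=\sum_{l=i}^{j-1}e_l-\langle g_j,u_i-u_j\rangle=\frac12\sum_{l=i}^{j-1}\big(e_l-e_j+\|g_l-g_j\|^2\big)\ge0.\tag{3.10}$$
For $i<j<k$ we have
$$d(i,k)=d(i,j)+d(j,k)+\langle g_k-g_j,u_j-u_i\rangle.\tag{3.11}$$
We claim that, for every power of two $h\le h_*$,
$$S_h:=\sum_{0\le i<n-18sh}d(i,i+h)\le12sh^2\delta.\tag{3.12}$$
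For $h=1$ this follows from (2.9), since $d(i,i+1)=\langle g_i-g_{i+1},u_i-u_{i+1}\rangle\le2s(e_i-e_{i+1})$.

Assume (3.12) for some $h\le h_*/2$, and put $n'=n-36sh$. The sequence $\phi_h(i)=\|u_i-u_{i+h}\|^2$ satisfies $\phi_h(0)\le h^2e_0$ and $\phi_h(i)-\phi_h(i+1)=\Delta(u_i,u_{i+h})\ge0$. Apply (2.7) in (3.11) with $j=i+h$ and $k=i+2h$, and sum over $0\le i<n'$. This gives
$$S_{2h}\le2S_h+2s\big(\phi_h(0)-\phi_h(n'+h)\big)+s\big(\phi_{2h}(0)-\phi_{2h}(n')\big).\tag{3.13}$$

The interval $[n'+h,\,n-18sh-h)$ contains at least $16sh$ integers. For one of them, say $i$, and with $j=i+h$ and $k=i+2h$,
$$\eta:=d(i,j)+d(j,k)\le S_h/(8sh).$$
By (3.10) and the monotonicity inequality $\langle g_j,u_j-u_k\rangle\ge\langle g_k,u_j-u_k\rangle$,
$$\langle g_j,u_i-u_j\rangle\ge he_n-\eta,\qquad\langle g_j,u_i-u_k\rangle\ge2he_n-\eta.$$
Now use $\|w\|^2\ge2t\langle g_j,w\rangle-t^2e_0$ with $t=h$ and $t=2h$. We obtain
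$$\phi_h(0)-\phi_h(i)\le2h^2\delta+2h\eta,\qquad\phi_{2h}(0)-\phi_{2h}(i)\le8h^2\delta+4h\eta.$$
Since $i\ge n'+h$ and both sequences are nonincreasing, (3.13) yields
$$S_{2h}\le2S_h+12sh^2\delta+8sh\eta\le3S_h+12sh^2\delta\le12s(2h)^2\delta.$$
This proves (3.12).

For $h=h_*$, the sum in (3.12) has $382sh$ terms, so one of them is at most $12h\delta/382$. For that index, (3.10) gives
$$\|u_{i+h}+hg_{i+h}-u_i\|^2=\Big\|\sum_{l=i}^{i+h-1}(g_{i+h}-g_l)\Big\|^2\le2h\,d(i,i+h)\le h^2\delta/14.\qquad\square$$

Now let $T$ be $R$-regularizing and put $Q=20R$. For $h\in\mathbb N$, call a pair $(u,u^+)$ an *$h$-step* if
$$\Gamma_h(u)\le2\big(e(u)-e(u^+)\big),\qquad\|u^+-T^{Qh}u\|^2\le32h^2\big(e(u)-e(u^+)\big).\tag{3.14}$$
An $h$-step imitates $Qh$ plain steps, with an error controlled by the decrease of $e$. We show that a long chain of such steps follows the plain orbit in position and does almost as well in residual.

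**Lemma 3.4.** *Let $T$ be $R$-regularizing, let $l\ge2^{13}$ be even, and let $M=l^3$. Suppose that $(u_j,u_{j+1})$ is an $h$-step for $0\le j<M$, and put $\delta=e(u_0)-e(u_M)$. Then $e(u_j)$ is nonincreasing, and*

(i) $\|u_j-T^{jQh}u_0\|\le h\sqrt{32M\delta}$ *for* $0\le j\le M$;

(ii) $e(u_M)\le e(T^{MQh/2}u_0)+\delta/8$.

*Proof.* Write $e_j=e(u_j)$, which is nonincreasing by (3.14). Nonexpansiveness and Cauchy–Schwarz give
$$\|u_{j+k}-T^{kQh}u_j\|^2\le32kh^2(e_j-e_{j+k}).\tag{3.15}$$
This proves (i).

For $\mu\in\mathbb N$, apply (2.8) to the points $T^\mu x$ and $J_{\mu G}x$, with $n=(Q-1)\mu$. By Lemma 3.2(iii),
$$e(T^{Q\mu}x)\le e(J_{\mu G}x)+\frac{R^2}{(Q-1)^2}\Gamma_\mu(x)\le e(x)-\tfrac12\Gamma_\mu(x).\tag{3.16}$$
For $k'\in\mathbb N$, Lemma 3.2(i) and (3.15) give
$$e_{j+k}-\Gamma_{k'h}(u_{j+k})\le e(T^{kQh}u_j)+\frac{32k}{k'^2}(e_j-e_{j+k}).\tag{3.17}$$
Combining this with (3.16) for $x=u_j$ and $\mu=kh$, we find
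$$\Gamma_{kh}(u_j)\le2\Gamma_{k'h}(u_{j+k})+2\Big(1+\frac{32k}{k'^2}\Big)(e_j-e_{j+k}).$$
We have $\sum_{j<M}\Gamma_h(u_j)\le2\delta$ and $\sum_{j\le M-k}(e_j-e_{j+k})\le k\delta$. Taking first $(k,k')=(l,1)$ and then $(k,k')=(l^2,l)$ gives
$$\sum_{j<M-l}\Gamma_{lh}(u_j)\le65l^2\delta,\qquad\sum_{j<M-l-l^2}\Gamma_{l^2h}(u_j)\le196l^2\delta.$$
The last sum has at least $M/4$ terms with $j\ge M/2$. So some such $j$ has $\Gamma_{l^2h}(u_j)\le784\delta/l$. Apply (3.17) between the indices $0$ and $j$, with $k'=l^2$:
$$e_M\le e_j\le e(T^{jQh}u_0)+\frac{(784+32)\delta}{l}\le e(T^{MQh/2}u_0)+\frac\delta8.\qquad\square$$

## 4. Convergence results for monotone inclusion problems

We begin with the plain iteration.

**Theorem 4.1.** *Let $s\in\mathbb N$. Every $s$-sectorial map is $3200s$-regularizing. In particular, if $\operatorname{Fix}T\neq\emptyset$, then*
$$\|T^nx-T^{n+1}x\|\le\frac{3200\,s}{n}\operatorname{dist}(x,\operatorname{Fix}T).$$

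*Proof.* We may assume $r=\|x-z\|>0$. Put $u_i=T^ix$, $z_i=T^iz$ and $E(i)=e(u_i)-e(z)$. Then $E$ is nonincreasing, $\|u_i-z_i\|\le r$ and $e(z_i)\le e(z)$.

*Short times.* Let $v=Gu_{i+1}-Gz_i$. Since $u_{i+1}-z_i=(u_{i+1}-z_{i+1})-Gz_i$, identity (2.5) gives
$$e(u_{i+1})-e(z_i)=2\langle v,u_{i+1}-z_{i+1}\rangle-\Delta(u_{i+1},z_i).$$
By (2.9),
$$E(i+1)\le2r\|v\|-\frac{\|v\|^2}{4s}\le4sr^2,\qquad\|v\|\le2r+\|Gu_{i+1}-Gu_i\|\le2r+2\sqrt{s(E(i)-E(i+1))}.$$
Put $b_i=E(i)/r^2-4$ and suppose $b_n>0$. Then $0<b_i\le4s$ for $1\le i\le n$, and $b_i\ge b_{i+1}+b_{i+1}^2/(16s)$ for $1\le i<n$. Therefore
$$\frac1{b_{i+1}}-\frac1{b_i}\ge\frac1{16s+b_{i+1}}\ge\frac1{20s},$$
and so $b_n\le20s/n$. In every case,
$$E(n)\le(4+20s/n)r^2.\tag{4.18}$$
This proves (2.8) for $n\le400s$.

*Long times.* Let $h$ be a power of two and $n=400sh$. Lemma 3.3, applied to the orbit of $u_n$, gives $i\in[n,2n-h]$ such that $w=u_{i+h}+hGu_{i+h}$ satisfies
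$$\|w-u_i\|^2\le h^2(E(n)-E(2n))/14.$$
Since $u_{i+h}=J_{hG}w$, Lemma 3.2(i) with reference point $z_i$ yields
$$E(2n)\le E(i+h)\le\frac{2r^2}{h^2}+\frac{E(n)-E(2n)}7.$$
Thus $8E(2n)\le E(n)+14r^2/h^2$. Starting from (4.18), induction gives $E(400sh)\le16r^2/h^2$ for all powers of two $h$. If $400sh\le n<800sh$, it follows that $E(n)\le(3200s)^2r^2/n^2$. □

The next theorem is the acceleration mechanism. It uses only nonexpansiveness and (2.8).

**Theorem 4.2.** *Let $R,D\in\mathbb N$, $0<\varepsilon\le1$ and $0<\kappa\le1/(3000R)$. There is a schedule, depending only on $R$, $D$ and $\varepsilon$, of duration $D$ and length*
$$N\le2\varepsilon^{-1}D^{1-\kappa},$$
*with the following property. For every $R$-regularizing map $T$ and all $x_1,z\in\mathcal H$, its run satisfies*
$$e(x_{N+1})\le e(z)+(12R)^2\|x_1-z\|^2/D^2,\tag{4.19}$$
$$\|x_n-T^{t_n}x_1\|\le\varepsilon\big(\|x_1-z\|+D\|Gz\|\big)\qquad(1\le n\le N+1).\tag{4.20}$$

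*Proof.* We may take $\kappa=1/(3000R)=1/(150Q)$.

*Step 1: construction.* For integers $i\ge0$ put $M_i=(2^{13+i})^3$ and $X_i=8QM_i$. We define schedules $W(D,i)$ of duration $D$ by recursion on $D$.

If $D<X_i$, let $W(D,i)$ consist of $D$ ones. Otherwise put
$$M=M_i,\qquad h=\Big\lfloor\frac D{2QM}\Big\rfloor\ge4,\qquad t=MQh\in\Big[\frac{2D}5,\frac D2\Big].$$
Let $V$ be the single entry $h$ followed by $W((Q-1)h,0)$. Let $W(D,i)$ be $W(D-t,i+1)$ followed by $M$ copies of $V$.

Run $W(D,i)$ from $x$ and call the last point $x'$. For any $z$, put $r=\|x-z\|$ and $g=\sqrt{(e(z)-e(x'))_+}$. We prove the following by induction on $D$, for all $i,x,z$ at once:

(a) $e(x')\le e(z)+(12R)^2r^2/D^2$;

(b) $\|x'-T^Dx\|\le2^{-i}(r+Dg/Q)$;

(c) $\|x_n-T^{t_n}x\|\le2^{-i}(r+D\|Gz\|/Q)$ for every point $x_n$ of the run.

For $D<X_i$, (a) follows from (2.8), and the left sides of (b) and (c) vanish. Now let $D\ge X_i$.

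*Step 2: a run of $V$ is an $h$-step.* Let the run start at $u$, pass through $\tilde u=u-hGu$, and end at $u^+$. Put $\hat u=J_{hG}u$, $\Gamma=\Gamma_h(u)$ and $d=e(u)-e(u^+)$. By Lemma 3.2, both $\tilde u$ and $T^hu$ lie within $h\sqrt\Gamma$ of $\hat u$. Statement (a) for $W((Q-1)h,0)$, with reference point $\hat u$, gives
$$e(u^+)\le e(\hat u)+\frac{(12R)^2}{(Q-1)^2}\Gamma\le e(u)-\frac\Gamma2.$$
So $\Gamma\le2d$. Since $e(\hat u)\le e(u)$, statement (b) with the same reference point gives
$$\|u^+-T^{Qh}u\|\le\|u^+-T^{(Q-1)h}\tilde u\|+\|\tilde u-T^hu\|\le3h\sqrt\Gamma+h\sqrt d\le h\sqrt{32d}.$$
Thus (3.14) holds.

Next apply (c) with reference point $u$, and use $\|\tilde u-T^hu\|\le2h\|Gu\|$. It follows that every point of this run lies within $4h\|Gu\|$ of the plain orbit of $u$ at the same elapsed time.

*Step 3: proof of (a).* Let $y$ be the point reached after $W(D-t,i+1)$, and put $\delta=e(y)-e(x')$. By Step 2, Lemma 3.4 applies to the chain from $y$ to $x'$. In particular $\delta\ge0$. By induction and $D-t\ge D/2$,
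$$e(y)\le e(z)+(24R)^2r^2/D^2.\tag{4.21}$$
To prove (a) we may assume $e(x')>e(z)$. Then $e(y)>e(z)$, so (b) for $W(D-t,i+1)$ gives $\|y-T^{D-t}x\|\le r/2$. Hence $\|y-T^{D-t}z\|\le3r/2$. Also $\delta\le e(y)-e(z)$ and $t/2\ge D/5$. Lemma 3.4(ii), (2.8) and (4.21) now give
$$e(x')\le e(T^{t/2}y)+\frac\delta8\le e(z)+\Big(\frac{225}4+72\Big)\frac{R^2r^2}{D^2}.$$
This proves (a).

*Step 4: proof of (b) and (c).* By (4.21),
$$\sqrt\delta\le24Rr/D+g,\qquad\|Gy\|\le24Rr/D+\|Gz\|.$$
For every $a\ge0$, the choice of $h$ and $M$ gives
$$6h\sqrt M\Big(\frac{24Rr}D+a\Big)\le\frac3{\sqrt M}\Big(\frac{6r}5+\frac{Da}Q\Big)\le2^{-i-1}\Big(r+\frac{Da}Q\Big).\tag{4.22}$$
By Lemma 3.4(i) and (4.22), $\|x'-T^ty\|\le2^{-i-1}(r+Dg/Q)$. The same bound holds for $\|T^ty-T^Dx\|$, by induction and $e(y)\ge e(x')$. Adding the two bounds proves (b).

Statement (c) holds up to the point $y$ by induction. By Lemma 3.4(i), the end of Step 2 and $\delta\le e(y)$, every later point lies within
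$$(\sqrt{32M}+4)h\|Gy\|\le6h\sqrt M\|Gy\|$$
of the plain orbit of $y$ at the corresponding time. Now (4.22) with $a=\|Gz\|$, together with the inductive bound (c) at $y$, proves (c).

*Step 5: the length.* We show by induction that $|W(D,i)|\le D(X_i/D)^\kappa$. This is clear for $D<X_i$.

Otherwise put $\rho=(X_0/((Q-1)h))^\kappa$. Since $h\ge4$, we have $\rho\ge h^{-1/2}\ge2/h$. Hence
$$|V|\le1+(Q-1)h\rho\le(Q-\tfrac12)h\rho.$$
From $(Q-1)h\ge D/(8M_i)$ and $8M_iX_0=2^{42}X_i$ we get $\rho\le(2^{42}X_i/D)^\kappa$. Also $X_{i+1}/(D-t)\le16X_i/D$. Therefore
$$|W(D,i)|\le\Big(D-\frac t{2Q}\Big)\Big(\frac{2^{42}X_i}D\Big)^\kappa\le\Big(1-\frac1{5Q}\Big)2^{42\kappa}\,D\Big(\frac{X_i}D\Big)^\kappa.$$
Since $42\kappa\ln2\le1/(5Q)$, the induction is complete.

Finally, take the least $i\ge0$ with $2^{-i}\le\varepsilon$. Then $X_i^\kappa\le(2^{45}Q)^\kappa\varepsilon^{-3\kappa}\le2/\varepsilon$, so $W(D,i)$ has all the stated properties. □

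**Theorem 4.3.** *Let $s\in\mathbb N$ and $\kappa=10^{-7}/s$.*

(i) *For each $N\in\mathbb N$ there are $\alpha_1,\dots,\alpha_N\ge0$, depending only on $s$ and $N$, such that for every $s$-sectorial map $T$ with a fixed point, the iteration (1.3) satisfies*
$$\|x_{N+1}-Tx_{N+1}\|\le\frac{2\cdot10^5\,s}{N^{1+\kappa}}\operatorname{dist}(x_1,\operatorname{Fix}T).$$

(ii) *There is one infinite sequence $\alpha_n\ge0$, depending only on $s$, such that for every such $T$ the whole sequence $\{x_n\}$ converges weakly to a fixed point, and $\min_{i\le n}\|x_i-Tx_i\|=O(n^{-1-\kappa})$.*

*Proof.* By Theorem 4.1, Theorem 4.2 applies with $R=3200s$ and this $\kappa$.

(i) For $N=1$ take $\alpha_1=0$. For $N\ge2$ take $\varepsilon=1$ and $D=\lfloor(N/2)^{1+\kappa}\rfloor\ge N^{1+\kappa}/5$. The schedule has length at most $N$. Complete it with ones, which do not increase $e$, and use (4.19) with $z\in\operatorname{Fix}T$.

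(ii) Concatenate the schedules with $D=2^k$ and $\varepsilon=k^{-2}$, for $k\in\mathbb N$. Let $\xi_k$ be the starting point of the $k$-th schedule, and let $z\in\operatorname{Fix}T$. By (4.20), $\|\xi_{k+1}-z\|\le(1+k^{-2})\|\xi_k-z\|$. So $r=\sup_k\|\xi_k-z\|$ is finite, and (4.19) gives $\|G\xi_{k+1}\|=O(2^{-k})$.

The first $k+1$ schedules have total length $n=O(k^22^{k(1-\kappa)})$, so $n^{1+\kappa}=O(2^k)$. This proves the rate.

By (4.20), every iterate after $\xi_k$ lies within $\epsilon_k=r\sum_{j\ge k}j^{-2}$ of the plain orbit of $\xi_k$ at the corresponding time. Since $T$ is averaged, that orbit converges weakly to a fixed point. All weak cluster points of the bounded sequence $\{x_n\}$ therefore lie in one closed ball of radius $\epsilon_k$ centred in $\operatorname{Fix}T$. Letting $k\to\infty$ shows that there is exactly one cluster point, and that it is a fixed point. □

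**Corollary 4.1.** *Let $A$ and $B$ be $\nu$-sectorial, with $\mathbf{zer}(A+B)\ne\emptyset$. Let $\lambda_n=\gamma\in(0,2\omega)$ and $\beta_n=1$, and take $s$ from Lemma 3.1. With the parameters of Theorem 4.3(i), method (1.2) satisfies*
$$\operatorname{dist}\big(0,(A+B)(y_{N+1})\big)\le\frac{2\cdot10^5\,s}{\gamma N^{1+\kappa}}\operatorname{dist}\big(x_1,\mathbf{zer}(A+B)\big).$$

*Proof.* If $y=J_{\lambda A}(x-\gamma Bx)$, then
$$w=\lambda^{-1}\big((x-\gamma Bx)-(y-\gamma By)\big)\in A(y)+\tfrac\gamma\lambda B(y),\qquad\|w\|\le\|x-y\|/\lambda,\tag{4.23}$$
because $I-\gamma B$ is nonexpansive. Take $\lambda=\gamma$ and apply Theorem 4.3(i). □

We return to problem (1.1). Fix $\gamma\in(0,\omega]$, and put $s=\lceil12\nu\rceil$, $R=3200s$ and $\kappa=10^{-7}/s$.

**Algorithm 4.1.** Run (1.2) in epochs $k=1,2,\dots$. During epoch $k$, keep $\lambda_n=\ell_k$ and $\beta_n=\gamma/\ell_k$. Let $1+\alpha_n$ run through the schedule of Theorem 4.2 for $D=D_k$ and $\varepsilon=k^{-2}$. End the epoch with one more step, of index $n_k$, with $\alpha_{n_k}=0$.

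**Theorem 4.4.** *Under Assumption 3.1, the sequence $\{x_n\}$ of Algorithm 4.1 is bounded, and $\{y_{n_k}\}$ converges weakly to a point of $\mathcal S$. Moreover,*
$$\operatorname{dist}\big(0,(A+\beta_{n_k}B)(y_{n_k})\big)=O\Big(\frac1{\ell_kD_k}\Big),\qquad\|B(y_{n_k})\|=O(\ell_k).$$
*If $\mathcal H$ is finite dimensional, the whole sequence $\{x_n\}$ converges.*

*Proof.* Put $T_k=J_{\ell_kA}(I-\gamma B)$ and $G_k=I-T_k$. Each $T_k$ is $R$-regularizing, by Lemma 3.1 and Theorem 4.1.

Let $x^*\in\mathcal S$, and choose $p\in N_{\mathcal C}(x^*)$ with $-p\in A(x^*)$. Then $x^*=J_{\ell_kA}(x^*-\ell_kp)$. By Young's inequality and cocoercivity,
$$\|\ell_kp-\gamma Bx\|^2\le3\ell_k^2\|p\|^2+\tfrac32\gamma\langle Bx,x-x^*\rangle.$$
Together with (2.4), this gives
$$\|T_kx-x^*\|^2\le\|x-x^*+\ell_kp-\gamma Bx\|^2\le\|x-x^*\|^2+\eta_k,\tag{4.24}$$
where $\eta_k=3\ell_k^2\|p\|^2+\frac\gamma2\Psi(4\ell_kp/\gamma)$. Put $\theta_k=\sqrt{D_k\eta_k}$. By (III), $\sum\theta_k^2<\infty$.

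Let $z_k=J_{D_kG_k}x^*$. Then $z_k-x^*=-D_kG_kz_k$ and $T_kz_k-x^*=-(D_k+1)G_kz_k$. So (4.24) gives $(2D_k+1)\|G_kz_k\|^2\le\eta_k$, and hence
$$\|z_k-x^*\|=D_k\|G_kz_k\|\le\theta_k.$$

Let $r_k$ be the distance from $x^*$ to the first point of epoch $k$. By (4.24), and by (4.20) with $z=z_k$, every $x_n$ in this epoch satisfies
$$\|x_n-x^*\|\le(1+3k^{-2})\sqrt{r_k^2+\theta_k^2}.\tag{4.25}$$
The last step of the epoch then gives $r_{k+1}^2\le(1+3k^{-2})^2(r_k^2+\theta_k^2)+\theta_k^2$. The perturbations are summable, so $r_{k+1}=\|y_{n_k}-x^*\|$ converges, and $\{x_n\}$ is bounded.

By (4.19) with $z=z_k$, we have $\|x_{n_k}-y_{n_k}\|=O(1/D_k)$. Write $\bar y_k=y_{n_k}$. By (4.23), there are $a_k\in A(\bar y_k)$ such that $w_k=a_k+\beta_{n_k}B\bar y_k$ has norm $O(1/(\ell_kD_k))$. This is the first rate.

Monotonicity of $B$ gives
$$\langle a_k,\bar y_k-u\rangle\le\langle w_k,\bar y_k-u\rangle\to0\qquad\text{for every }u\in\mathcal C.\tag{4.26}$$
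Take $u_0\in\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)$. On some closed ball of radius $\rho>0$ about $u_0$, the operator $A$ has nonempty values bounded by some $K$. Monotonicity against the points of this ball gives
$$\rho\|a_k\|\le\langle a_k,\bar y_k-u_0\rangle+K(\|\bar y_k-u_0\|+\rho).$$
So $\{a_k\}$ is bounded, and $\|B\bar y_k\|=O(\ell_k)$. This is the second rate.

Let $\bar y$ be a weak cluster point of $\{\bar y_k\}$. Since $\ell_k\to0$ and $B$ is maximally monotone, $\bar y\in\mathcal C$. Let $v\in A(u)$ and $q\in N_{\mathcal C}(u)$. By (4.26) and monotonicity of $A$, we have $\langle v,u-\bar y\rangle\ge0$. Hence $\langle v+q,u-\bar y\rangle\ge0$. The operator $A+N_{\mathcal C}$ is maximally monotone by (II) and the sum theorem [7], so $\bar y\in\mathcal S$.

Opial's lemma now gives weak convergence of $\{\bar y_k\}$. In finite dimension, apply (4.25) with $x^*$ equal to the limit. □

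## 5. Applications to convex feasibility and constrained problems

Proximal maps are $1$-sectorial, by Remark 3.1 and Lemma 3.1(i). Lemma 3.1(ii) and Theorems 4.1 and 4.3 therefore give the following.

**Corollary 5.1.** *Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous. Suppose that $T=\mathbf{prox}_{f_m}\cdots\mathbf{prox}_{f_1}$ has a fixed point, and put $r=\operatorname{dist}(x_1,\operatorname{Fix}T)$. Then*
$$\|T^Nx_1-T^{N+1}x_1\|\le9600\,m\,r/N.$$
*With parameters $\alpha_n\ge0$ that depend only on $m$ and $N$, the iteration (1.3) satisfies*
$$\|x_{N+1}-Tx_{N+1}\|\le6\cdot10^5\,m\,r\,N^{-1-10^{-7}/(3m)}.$$

Indicator functions give cyclic projections onto $m$ nonempty closed convex sets. No regularity of the sets is needed. They need not intersect, provided that a cycle exists, as it does when one of them is bounded.

Next consider the affinely constrained variational inequality
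$$0\in\partial f(x)+K^*M(Kx)+N_{\{u:\,Lu=b\}}(x).\tag{5.27}$$
Here $f$ is proper, convex and lower semicontinuous, and $M$ is Lipschitz and strongly monotone. The operators $K$ and $L\ne0$ are bounded and linear, and $L$ has closed range. The operator $A=\partial f+K^*MK$ is maximally monotone and sectorial. In general it is neither a subdifferential nor strongly monotone. Take $B=L^*(L\,\cdot-b)$ and $\omega=\|L\|^{-2}$. The test problem of [2] is the case $K=0$, $f=\|\cdot\|_1$.

**Corollary 5.2.** *Suppose that (5.27) has a solution and that $Lu=b$ for some $u\in\operatorname{int}\mathbf{Dom}(f)$. Run Algorithm 4.1 with $D_k=2^k$ and $\ell_k=2^{-dk}$, where $\frac12<d<1$. Then $\{y_{n_k}\}$ converges weakly to a solution, and along $n=n_k$,*
$$\operatorname{dist}\big(0,(A+\beta_nB)(y_n)\big)=O\big(n^{-(1+\kappa)(1-d)}\big),\qquad\|B(y_n)\|=O\big(n^{-(1+\kappa)d}\big).$$
*If $d>1-\kappa$, then also $\sum_n\lambda_n<\infty$.*

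*Proof.* Since $L$ has closed range, there is $c>0$ with $\langle Bx,x-u\rangle=\|L(x-u)\|^2\ge c\operatorname{dist}(x,\mathcal C)^2$ for all $u\in\mathcal C$. Hence $\Psi(q)\le\sup_{t\ge0}(t\|q\|-ct^2)=\|q\|^2/(4c)$, and Assumption 3.1 holds. Epoch $k$ has $O(k^22^{k(1-\kappa)})$ steps. This gives $n_k^{1+\kappa}=O(2^k)$ and the claim about $\sum\lambda_n$. Theorem 4.4 gives the rest. □

So the extrapolation can make the penalty method work even with summable step sizes, which are excluded in [2, 3].

## 6. Worst-case examples

A *method with predetermined coefficients* has the form $x_{n+1}=x_1-\sum_{i\le n}c_{n,i}Gx_i$ for $1\le n\le N$. The real numbers $c_{n,i}$ may depend on $N$ and on the class of maps, but not on the individual map. This covers (1.3), as well as inertial and Halpern iterations with preset parameters.

Suppose that $T$ is complex linear, $\|x_1\|=1$ and $Tx_1=\tau x_1$. Then $\operatorname{dist}(x_1,\operatorname{Fix}T)\le1$, and
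$$\|Gx_{N+1}\|=|(1-\tau)P(\tau)|,\tag{6.28}$$
where $P$ is a polynomial determined by the method, with $\deg P\le N$ and $P(1)=1$.

We use Szegő's inequality [23]. Let $\Omega\subset\mathbb C$ be a closed Jordan region bounded by finitely many analytic arcs, with exterior angle $a\pi$ at a boundary point $w_0$, where $1\le a<2$. Then there is $C$ such that $|F'(w_0)|\le Cn^a\max_\Omega|F|$ for every polynomial $F$ of degree at most $n$.

The link used below between products of projections and regular polygons is known from the linear theory; see [22].

**Proposition 6.1.** *Let $m\ge3$ and $\nu>1$. There are $c_m,c'_\nu>0$ such that the following hold for every $N$ and every method with predetermined coefficients.*

(i) *Some product $T$ of $m$ orthogonal projections in $\mathbb R^4$ and some unit vector $x_1$ give $\|Gx_{N+1}\|\ge c_mN^{-1-2/m}$.*

(ii) *Some linear $\nu$-sectorial operator $A$ on $\mathbb R^2$, with $T=J_A$, and some unit vector $x_1$ give $\|Gx_{N+1}\|\ge c'_\nu N^{-1-1/\nu}$.*

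*Proof.* (i) Let $\zeta=\exp(2\pi\mathrm i/m)$, $t\in[0,1]$ and $v_k=(\sqrt{1-t},\sqrt t\,\zeta^k)\in\mathbb C^2$. The projection onto $\mathbb Cv_k$ sends $v_{k-1}$ to $wv_k$, where $w=1-t+t\bar\zeta$. So the product of the projections for $k=1,\dots,m$ has the eigenvector $x_1=v_0$, with eigenvalue $w^m$.

As $t$ varies, $w$ traces one side of the polygon $\Omega$ whose vertices are the $m$-th roots of unity. The polynomial $F(w)=(1-w^m)P(w^m)$ is invariant under $w\mapsto\zeta w$. Hence $\max_\Omega|F|$ is attained on that side. We have $|F'(1)|=m$ and $\deg F\le m(N+1)$, and the exterior angle of $\Omega$ at $1$ is $(1+2/m)\pi$. Szegő's inequality and (6.28) give the claim.

(ii) Let $\theta=\arccos(1/\nu)$. Multiplication by $a\in\mathbb C$ is $\nu$-sectorial when $|\arg a|\le\theta$. The numbers $\tau=1/(1+a)$ are dense in a closed lens, whose exterior angle at $1$ is $(2-2\theta/\pi)\pi$. Moreover
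$$2-\frac{2\theta}\pi=1+\frac2\pi\arcsin\frac1\nu\le1+\frac1\nu.$$
Apply Szegő's inequality to $(1-\tau)P(\tau)$. □

For an integer $s\ge9$, the choice $m=\lfloor s/3\rfloor$ in (i) bounds the exponent on $s$-sectorial maps by $1+8/s$. For products of $m\ge3$ projections onto closed convex sets, the best exponent lies between $1+10^{-7}/(3m)$ and $1+2/m$.

The classical rotation example shows that sectoriality cannot simply be dropped.

**Proposition 6.2.** *For each $N$ there is a linear monotone operator $A$ on $\mathbb R^2$ such that, for $T=J_A$, $\|x_1\|=1$ and arbitrary real $\alpha_n$, the iteration (1.3) satisfies $\|Gx_{N+1}\|^2\ge1/(3(N+1))$.*

*Proof.* Let $A$ be multiplication by $\mathrm i/\sqrt N$. Then $G$ is multiplication by a number $\mu$ with $\operatorname{Re}\mu=|\mu|^2=u:=1/(N+1)$. For every real $h$, we have $|1-h\mu|^2=1-h(2-h)u\ge1-u$. Thus $\|Gx_{N+1}\|^2\ge u(1-u)^N\ge u/3$. □

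## 7. Conclusions

With fixed step and penalty, the extrapolation of [2] cannot improve the worst-case order of the residual for general monotone operators. For sectorial operators it can. The plain iteration already has residual $O(1/N)$, and predetermined unbounded parameters raise the exponent by an amount of the optimal order $1/s$. The proof needs no objective function, linearity or error bound. It therefore applies to cyclic projections onto any finite number of convex sets, whenever a cycle exists, and to the penalty method under Assumption 3.1.

The constant $10^{-7}$ comes from crude estimates, and we make no claim of a practical speed-up. The exact optimal exponent remains open, already for three projections.

## References

[1] Altschuler, J. M. and Parrilo, P. A., *Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization*, Math. Program., **213** (2025), 1105–1118

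[2] Artsawang, N. and Ungchittrakool, K., *A new forward-backward penalty scheme and its convergence for solving monotone inclusion problems*, Carpathian J. Math., **35** (2019), No. 3, 349–363

[3] Attouch, H., Czarnecki, M.-O. and Peypouquet, J., *Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities*, SIAM J. Optim., **21** (2011), 1251–1274

[4] Badea, C. and Seifert, D., *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, **205** (2016), 133–148

[5] Baillon, J.-B., Combettes, P. L. and Cominetti, R., *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262** (2012), 400–408

[6] Baillon, J.-B. and Haddad, G., *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26** (1977), 137–150

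[7] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017

[8] Bok, J. and Altschuler, J. M., *Accelerating proximal gradient descent via silver stepsizes*, Conference on Learning Theory, 2025, arXiv:2412.05497

[9] Boţ, R. I., Chenchene, E., Csetnek, E. R. and Hulett, D. A., *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389

[10] Boţ, R. I. and Csetnek, E. R., *Forward-backward and Tseng's type penalty schemes for monotone inclusion problems*, Set-Valued Var. Anal., **22** (2014), 313–331

[11] Boţ, R. I. and Nguyen, D.-K., *Fast Krasnosel'skii-Mann algorithm with a convergence rate of the fixed point iteration of o(1/k)*, arXiv:2206.09462

[12] Brezis, H., *Propriétés régularisantes de certains semi-groupes non linéaires*, Israel J. Math., **9** (1971), 513–534

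[13] Brezis, H. and Browder, F. E., *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., **18** (1975), 115–147

[14] Cominetti, R., Soto, J. A. and Vaisman, J., *On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), 757–772

[15] Delyon, B. and Delyon, F., *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France, **127** (1999), 25–41

[16] Gear, C. W. and Kevrekidis, I. G., *Telescopic projective methods for parabolic differential equations*, J. Comput. Phys., **187** (2003), 95–109

[17] Grimmer, B., Shu, K. and Wang, A. L., *Composing optimized stepsize schedules for gradient descent*, arXiv:2410.16249

[18] Jeong, Y. and Hong, Y., *Silver rate is sharp for gradient descent*, arXiv:2611.30100

[19] Lieder, F., *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15** (2021), 405–418

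[20] Park, J. and Ryu, E. K., *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning, 2022

[21] Qu, S., Peypouquet, J. and Staudigl, M., *Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization*, arXiv:2607.09495

[22] Swartworth, W., Needell, D., Ward, R., Kong, M. and Jeong, H., *Nearly optimal bounds for cyclic forgetting*, Advances in Neural Information Processing Systems, **36** (2023)

[23] Szegő, G., *Über einen Satz von A. Markoff*, Math. Z., **23** (1925), 45–61

[24] Wang, B., Ma, S., Yang, J. and Zhou, D., *Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum*, arXiv:2410.08890
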